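\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\Pol}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[A second ascent in Chebyshev interpolation]{A second ascent in overparametrized Chebyshev interpolation with $\ell^1$-minimal coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Overparametrization, double descent, polynomial interpolation, basis pursuit, aliasing, exponential sums}

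\begin{abstract}
We study the polynomials of degree at most $d$ which interpolate a function at $n+1$ equidistant points in $[-1,1]$ and whose Chebyshev coefficients have the least $\ell^1$-norm. For the Runge type function $x/(1+25x^2)$, fixed $\eps>0$ and large $n$, the uniform error is $\exp(-\Theta(\sqrt{n\log n}))$ if $(\pi/2+\eps)n\le d\le(\pi-\eps)n$, but $\exp(-\Theta(n^{1/3}))$ if $(\pi+\eps)n\le d\le n^{\log\log n}$. No larger degree improves on the second rate. For every Lipschitz target, the interpolants converge uniformly as $n\to\infty$ with $(\pi/2+\eps)n\le d\le n^{\log\log n}$. Some upper bound on the degree is necessary: if $n$ is an odd prime, the interpolants of $x/(1+25x^2)$ tend weakly to zero as $d\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

A model with more parameters than data points can fit the data in many ways, and its accuracy elsewhere depends on the rule by which one fit is chosen. The double descent picture \cite{BHMM19} suggests that, for a minimum norm rule, the error peaks where interpolation first becomes possible and falls as further parameters are added. Polynomial interpolation at equidistant points is a natural test case, since the Runge phenomenon supplies the peak even without noise.

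Wein and Wojtowytsch \cite{WW26} examined this example in the limit where the degree $d$ tends to infinity for a fixed set of data points. They mainly treat two rules.
\begin{enumerate}
\item Interpolants with $\ell^1$-minimal \emph{monomial} coefficients are close to the target, if the target is a power series with summable non-negative coefficients and the data points are suitably placed \cite[Theorem 2.1]{WW26}. The Runge function is not of this form.
\item Interpolants with $\ell^2$-minimal \emph{Chebyshev} coefficients tend to zero in $L^2$ \cite[Theorem 3.1]{WW26}. For the Runge function the error does descend from its peak, but only to the norm of the target.
\end{enumerate}
One may hope to combine the $\ell^1$-norm with the Chebyshev basis, in which every Lipschitz function has summable coefficients. The evidence in \cite{WW26} points both ways. The description of minimizers behind the first result remains valid in this basis, as remarked after \cite[Lemma 2.3]{WW26}. Yet the interpolants computed in \cite[Figure 8]{WW26}, for $15$ points and $d=100$, oscillate strongly. We therefore ask: \emph{How accurate can interpolants with $\ell^1$-minimal Chebyshev coefficients be, and for which degrees?}

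Consider $f(x)=x/(1+25x^2)$ at $n+1$ equidistant points. This function has the same poles as the Runge function, and the error at $d=n$ grows exponentially by the same classical computation \cite{Epp87}. We prove that, for large $n$, every minimizer $P$ satisfies
\[
-\log\|f-P\|_{L^\infty(-1,1)}\asymp
\begin{cases}
\sqrt{n\log n}&\text{if }(\pi/2+\eps)\,n\le d\le(\pi-\eps)\,n,\\
n^{1/3}&\text{if }(\pi+\eps)\,n\le d\le n^{\log\log n}.
\end{cases}
\]
Thus the peak is followed by a descent to a very small error, then by a \emph{second ascent} at $d\approx\pi n$, and then by a long plateau. The lower bound on the error persists for all larger $d$. If $n$ is an odd prime, the interpolants finally tend weakly to zero as $d\to\infty$, so in the order of limits of \cite{WW26} they do no better than the $\ell^2$-minimal ones. Arithmetic matters here. The cubic $x-x^3$ suffers the same collapse when $n$ is an odd prime, but it is recovered exactly for all $d\ge n$ when $n$ is a large power of two.

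The second ascent originates at the \emph{midpoint} of the interval. In the variable $t=\arcsin x$, Chebyshev polynomials are pure waves, and near $t=0$ the grid is uniform up to a cubic term. On the grid, a wave of frequency close to $\pi n$ therefore coincides with a slow wave with cubic phase. In an exactly uniform grid, a wave and its alias would have the same cost. The cubic phase makes the fast wave strictly \emph{cheaper}, by a factor which we express through the Airy function.

Section \ref{section lower} contains the lower bounds and Section \ref{section upper} the matching upper bounds, together with convergence for all Lipschitz targets if $(\pi/2+\eps)n\le d\le n^{\log\log n}$. Section \ref{section infinite} concerns the limit $d\to\infty$. Before that, we discuss earlier work and fix notation.

Our rates require a sign condition on the Chebyshev coefficients. The upper bounds include the classical Runge function $1/(1+25x^2)$, but the lower bounds use the odd part of the target and do not apply to it. We give no upper bounds for $d<(\pi/2+\eps)n$ or $d>n^{\log\log n}$, and we do not claim that the latter limit is optimal. The rates are asymptotic, and we make no attempt to optimize constants.

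\subsection{Aliasing and equidistant data}

The closest earlier work is Adcock's analysis of \emph{weighted} $\ell^1$-minimization at deterministic points \cite{Adc17}. With sufficiently fast growing weights, he bounds the error in terms of the coefficients beyond an index $m$ with $m^2\log m\asymp n$. He also shows that unweighted minimization in the Fourier basis has spurious solutions due to exact aliasing, and his experiments include the unweighted Chebyshev problem. To our knowledge, neither convergence nor the lower bounds above were known for this problem at equidistant points. Recovery guarantees are available for random points \cite{RW16} and, through exponential sums, for specially designed points \cite{XZ14}.

The constant $\pi/2$ is familiar from the construction of convergent interpolants of increased degree \cite{EKS89}. No stable method converges faster than root-exponentially for analytic functions from equidistant data \cite{PTK11}. That result, like our rate $\sqrt{n\log n}$, rests on the inequality \eqref{eq CR} of Coppersmith and Rivlin. Our upper bounds use the standard method of dual certificates, compare \cite[Lemma 5.1]{Adc17}. The overshoot of the integrated Airy function in Lemma \ref{lemma airy} is known as a Gibbs phenomenon for dispersive equations, see \cite{BT17}.

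\subsection{Notation}

Let $\X_n=\{x_0,\dots,x_n\}$ with $x_j=-1+2j/n$. Let $\Pol_d$ be the space of real polynomials of degree at most $d$, and $\|\cdot\|_\infty$ the supremum norm on $[-1,1]$. We change the signs of the Chebyshev polynomials $T_k(\cos\theta)=\cos k\theta$ by setting $S_k=(-1)^{\lfloor k/2\rfloor}T_k$, so that
\[
S_k(\sin t)=\cos kt\quad(k\text{ even}),\qquad S_k(\sin t)=\sin kt\quad(k\text{ odd}).
\]
With $w(x)=(1-x^2)^{-1/2}$, put
\[
I(f)=\frac1\pi\int_{-1}^1f\,w\dd x=\frac1\pi\int_{-\pi/2}^{\pi/2}f(\sin t)\dd t .
\]
The coefficients of $f$ in the basis $(S_k)$ are $b_0(f)=I(f)$ and $b_k(f)=2I(fS_k)$ for $k\ge1$. We write
\[
\|f\|_A=\sum_{k\ge0}|b_k(f)|,\qquad \sigma_m(f)=\sum_{k>m}|b_k(f)|,
\]
and denote by $A$ the space of continuous real functions with $\|f\|_A<\infty$. Note that $\|f\|_\infty\le\|f\|_A$. For $d\ge n$, the object of study is
\[
\M_{n,d}(f)=\argmin\big\{\|P\|_A: P\in\Pol_d,\ P=f\text{ on }\X_n\big\}.
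\]
Throughout, $\eps\in(0,\pi/4)$ is fixed. Unless stated otherwise, the positive constants $c,C$ and the meaning of `large $n$' depend only on $\eps$. Finally, let $\Gamma(M,n)=\max\{\|p\|_\infty:p\in\Pol_M,\ |p|\le1\text{ on }\X_n\}$. By \cite{CR92} (see also \cite[Theorem 2.2]{APS19}), there are absolute constants such that
\begin{equation}\label{eq CR}
c\,e^{cM^2/n}\le\Gamma(M,n)\le C\,e^{CM^2/n}\qquad\text{for }1\le M\le n.
\end{equation}

\section{Lower Bounds for $\ell^1$-Regularization}\label{section lower}

In this section, we show that an $\ell^1$-minimal interpolant cannot begin with a long run of positive odd coefficients, whatever the data. This limits the accuracy for every target whose odd coefficients are all positive.

\begin{theorem}\label{theorem lower}
Let $n$ be large, $f:[-1,1]\to\R$ any continuous function and $P\in\M_{n,d}(f)$.
\begin{enumerate}
\item If $d\ge(\pi/2+\eps)n$, then $b_k(P)\le0$ for some odd $k\le C\sqrt{n\log n}$.
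\item If $d\ge(\pi+\eps)n$, then $b_k(P)\le0$ for some odd $k\le Cn^{1/3}$.
\end{enumerate}
In either case, $\|f-P\|_\infty\ge b_k(f)/2$ for this index $k$.
\end{theorem}

Together with the upper bounds of Section \ref{section upper}, this determines the rates.

\begin{corollary}[Second ascent]\label{corollary rates}
Assume that there are $\alpha,\beta>0$ such that $0\le b_k(f)\le\beta e^{-\alpha k}$ for all $k$, and $b_k(f)\ge\alpha e^{-\beta k}$ for all odd $k$. Then there are $c,C,n_0$, depending on $\alpha,\beta,\eps$, such that for $n\ge n_0$ every $P\in\M_{n,d}(f)$ satisfies
\begin{align*}
e^{-C\sqrt{n\log n}}&\le\|f-P\|_\infty\le e^{-c\sqrt{n\log n}}&&\text{if }(\pi/2+\eps)n\le d\le(\pi-\eps)n,\\
e^{-Cn^{1/3}}&\le\|f-P\|_\infty\le e^{-cn^{1/3}}&&\text{if }(\pi+\eps)n\le d\le n^{\log\log n}.
\end{align*}
The second lower bound holds for all $d\ge(\pi+\eps)n$. The same statements hold in $L^2(-1,1)$.
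\end{corollary}

\begin{example}[Runge type functions]
Let $\rho=(\sqrt{26}-1)/5$, so that $2\rho/(1-\rho^2)=5$. Summing geometric series gives
\[
\frac{x}{1+25x^2}=\frac{2}{5\sqrt{26}}\sum_{k\text{ odd}}\rho^kS_k(x),\qquad
\frac{1}{1+25x^2}=\frac1{\sqrt{26}}\Big(1+2\sum_{k\ge2\text{ even}}\rho^kS_k(x)\Big).
\]
The corollary applies to the first function and to the sum of the two. It also applies to $\arctan(5x)=2\sum_{k\text{ odd}}\rho^kS_k(x)/k$.
\end{example}

\subsection{Competitors for the minimum}

We first show that errors at the data points can be corrected at moderate cost.

\begin{lemma}\label{lemma correction}
Let $d\ge(\pi/2+\eps)n$. For every $y\in\R^{n+1}$ there is $R\in\Pol_d$ with $R(x_j)=y_j$ for all $j$ and $\|R\|_A\le C\sqrt n\max_j|y_j|$. Consequently, for every $f\in A$ there is $F\in\Pol_d$ with $F=f$ on $\X_n$ and $\|f-F\|_A\le C\sqrt n\,\sigma_d(f)$.
\end{lemma}

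\begin{proof}
The angles $\pm\arccos x_j$ form a set $\Theta$ of $2n$ points modulo $2\pi$. Their mutual distances are at least $2/n$, since the cosine is $1$-Lipschitz. For such points, Hilbert's inequality \cite[Theorem 1]{MV74} states that
\[
\bigg|\sum_{\theta\ne\theta'}\frac{a_\theta\overline{a_{\theta'}}}{\sin((\theta-\theta')/2)}\bigg|\le\pi n\sum_\theta|a_\theta|^2\qquad\forall\ a\in\mathbb C^\Theta.
\]
We apply it to $a_\theta e^{\pm i(d+1/2)\theta}$ and use $\sum_{|k|\le d}e^{iks}=\sin((d+\frac12)s)/\sin(s/2)$ to obtain
\[
\sum_{|k|\le d}\Big|\sum_\theta a_\theta e^{ik\theta}\Big|^2\ge(2d+1-\pi n)\sum_\theta|a_\theta|^2 .
\]
By duality, there is a trigonometric polynomial $\sum_{|k|\le d}z_ke^{ik\theta}$ with the value $y_j$ at $\pm\arccos x_j$ and $\|z\|_2^2\le2n\max_j|y_j|^2/(2d+1-\pi n)$. Then $R=\sum_k\mathrm{Re}(z_k)T_{|k|}$ interpolates $y$, and
\[
\|R\|_A\le\sqrt{2d+1}\,\|z\|_2\le C\sqrt n\max_j|y_j|.
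\]
For the second claim, truncate the expansion of $f$ at degree $d$ and correct the values on $\X_n$.
\end{proof}

Next we record a first order condition for minimality.

\begin{lemma}\label{lemma exchange}
Let $P\in\M_{n,d}(f)$ and $Z=\{k\text{ odd}:b_k(P)\le0\}$. If $u\in A$ is odd and $H\in\Pol_d$ vanishes on $\X_n$, then
\[
\sum_kb_k(u)\le\|u-H\|_A+2\sum_{k\in Z}|b_k(u)|.
\]
\end{lemma}

\begin{proof}
The polynomial $P-sH$ is a competitor, and only finitely many odd $k$ lie outside $Z$. For small $s>0$ we therefore have
\[
\|P\|_A\le\|P-su\|_A+s\|u-H\|_A\le\|P\|_A-s\sum_{k\notin Z}b_k(u)+s\sum_{k\in Z}|b_k(u)|+s\|u-H\|_A.
\]
Rearranging gives the claim.
\end{proof}

The sum on the left is easy to compute. For odd $k$, the function $\sin kt/\sin t$ has mean value $1$ and is bounded by $k$. Hence
\begin{equation}\label{eq sum}
\sum_kb_k(u)=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{u(\sin t)}{\sin t}\dd t\qquad\text{if $u$ is odd and }\sum_kk\,|b_k(u)|<\infty.
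\end{equation}

\begin{proof}[Proof of Theorem \ref{theorem lower}, first claim]
By \eqref{eq CR}, there are $M\le C\sqrt{n\log n}$ and $p\in\Pol_M$ with $|p|\le1$ on $\X_n$ and $\|p\|_\infty\ge n$. For large $n$ we have $2M+1\le n$. The odd polynomial $u(x)=x\,(p(x)^2+p(-x)^2)$ is bounded by $2$ on $\X_n$. By \eqref{eq sum} and the Cauchy--Schwarz inequality for the coefficients of $p$,
\[
\sum_kb_k(u)=2I(p^2)\ge\frac{2\|p\|_\infty^2}{2M+1}\ge2n .
\]
Lemma \ref{lemma correction} provides $R\in\Pol_d$ with $R=u$ on $\X_n$ and $\|R\|_A\le C\sqrt n$. Lemma \ref{lemma exchange} with $H=u-R$ now shows that $b_k(u)\ne0$ for some $k\in Z$. This index is at most $2M+1$.
\end{proof}

\subsection{Aliasing at the midpoint}

The second claim depends on the constant in the next lemma being larger than $1$. For an even function $B$, write $\widehat B(s)=\int_\R B(y)\cos(sy)\dd y$.

\begin{lemma}\label{lemma airy}
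There is an even real function $B\in C_c^\infty(\R)$ with $B(0)=1$, $\widehat B\ge0$ and
\[
\frac1\pi\int_\R B(y)\,\frac{\sin(2y-y^3/3)}{y}\dd y>\frac54 .
\]
\end{lemma}

\begin{proof}
The improper integral $\Ai(s)=\frac1\pi\int_0^\infty\cos(sy+y^3/3)\dd y$ converges locally uniformly in $s$, and $\int_0^\infty y^{-1}\sin(y^3/3)\dd y=\pi/6$. Integrating over $s\in[-2,0]$, we find that
\[
G(r):=\frac2\pi\int_0^r\frac{\sin(2y-y^3/3)}y\dd y\ \longrightarrow\ G_\infty:=2\int_{-2}^0\Ai(s)\dd s-\frac13\qquad\text{as }r\to\infty.
\]
The largest zero of $\Ai$ is $-2.338\ldots$, and $\Ai(0)>0.35$, $\Ai(-1)>0.53$, $\Ai(-2)>0.22$ \cite[Chapter 10]{AS64}. Since $\Ai''(s)=s\Ai(s)$, the function is concave on $[-2,0]$. The trapezoidal rule thus gives $\int_{-2}^0\Ai>0.8$, so $G_\infty>5/4$.

Let $B_0$ be the convolution of a non-zero even real test function with itself, normalized by $B_0(0)=1$. Then $\widehat{B_0}\ge0$. For $B(y)=B_0(y/r)$, the integral in the statement equals $-\int_0^\infty B_0'(z)G(rz)\dd z$. This tends to $G_\infty$ as $r\to\infty$ because $G$ is bounded.
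\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem lower}, second claim]
Set $\lambda=(\pi n/2)^{1/3}$ and $\xi=\pi n-2\lambda$. For large $n$, the function $B(\lambda t)$ is supported in $(-\pi/2,\pi/2)$. Define odd functions $u,v$ on $[-1,1]$ by
\[
u(\sin t)=B(\lambda t)\sin(\pi n\sin t-\xi t),\qquad v(\sin t)=(-1)^{n+1}B(\lambda t)\sin(\xi t),\qquad|t|\le\pi/2.
\]
Since $\pi nx_j=\pi(2j-n)$, we have $u=v$ on $\X_n$.

{\bf Step 1. The fast wave.} For odd $k$,
\[
b_k(v)=\frac{(-1)^{n+1}}{\pi\lambda}\left[\widehat B\Big(\frac{k-\xi}\lambda\Big)-\widehat B\Big(\frac{k+\xi}\lambda\Big)\right].
\]
As $\widehat B$ is an even non-negative Schwartz function, we obtain a Riemann sum with step size $2/\lambda$:
\[
\|v\|_A\le\frac1{\pi\lambda}\sum_{k\in2\Z+1}\widehat B\Big(\frac{k-\xi}\lambda\Big)\ \longrightarrow\ \frac1{2\pi}\int_\R\widehat B=B(0)=1\qquad\text{as }n\to\infty.
\]
Moreover, $d-\xi\ge\eps n$ and $\widehat B(s)\le C|s|^{-3}$ imply that $\sigma_d(v)\le C\lambda^2/n^2$.

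{\bf Step 2. The slow wave.} We have $u(\sin t)=U_n(\lambda t)$ with
\[
U_n(y)=B(y)\sin\Big(2y+2\lambda^3\big(\sin(y/\lambda)-y/\lambda\big)\Big).
\]
These functions have a common compact support and converge to $B(y)\sin(2y-y^3/3)$ in $C^3(\R)$. Three integrations by parts yield $|b_k(u)|\le C\lambda^2/k^3$, and so
\begin{equation}\label{eq tail}
\sigma_m(u)\le C\lambda^2/m^2\qquad\forall\ m\ge1.
\end{equation}
By \eqref{eq sum} and Lemma \ref{lemma airy}, for large $n$,
\[
\sum_kb_k(u)=\frac1\pi\int_{\operatorname{supp}B}\frac{U_n(y)}{\lambda\sin(y/\lambda)}\dd y>\frac54 .
\]

{\bf Step 3. Exchange.} Apply Lemma \ref{lemma correction} to $u-v$. It provides $H\in\Pol_d$ which vanishes on $\X_n$ and satisfies $\|u-v-H\|_A\le C\sqrt n\,\lambda^2/n^2$. Hence $\|u-H\|_A\le21/20$ for large $n$, uniformly in $d$. Lemma \ref{lemma exchange} gives
\[
\sum_{k\in Z}|b_k(u)|\ge\frac12\Big(\frac54-\frac{21}{20}\Big)=\frac1{10}.
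\]
By \eqref{eq tail}, the set $Z$ contains an index $k\le C\lambda$.

For both claims, the error bound follows from $b_k(f)\le b_k(f-P)\le2\|f-P\|_\infty$.
\end{proof}

\section{Upper Bounds for $\ell^1$-Regularization}\label{section upper}

In this section, we show that the two scales in Theorem \ref{theorem lower} and the threshold $\pi n$ between them are sharp.

\begin{theorem}\label{theorem upper}
Let $n$ be large, $(\pi/2+\eps)n\le d\le n^{\log\log n}$, $f\in A$ and $P\in\M_{n,d}(f)$.
\begin{enumerate}
\item If $b_k(f)\ge0$ for all $k$, then
\[
\|f-P\|_\infty\le C\big(\sigma_{cn^{1/3}}(f)+\sqrt n\,\sigma_d(f)\big).
\]
\item If $b_k(f)\ge0$ for all $k$ and $d\le(\pi-\eps)n$, then
\[
\|f-P\|_\infty\le Cn^{1/4}\big(\sigma_{c\sqrt{n\log n}}(f)+\sqrt n\,\sigma_d(f)\big).
\]
\item If $f$ is a fixed Lipschitz function, with coefficients of any sign, then $\|f-P\|_\infty\to0$ as $n\to\infty$, uniformly over $d$ in the stated range and $P\in\M_{n,d}(f)$.
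\end{enumerate}
\end{theorem}

\subsection{Dual certificates}

We reduce the theorem to estimates for the quadrature error
\[
E(G)=I(G)-\frac2{\pi n}\sum_{j=1}^{n-1}G(x_j)\,w(x_j).
\]

\begin{lemma}\label{lemma certificate}
Let $f\in A$, $1\le m\le M\le n$ and $d\ge(\pi/2+\eps)n$. Assume that $g\in\Pol_M$ has the following properties.
\begin{enumerate}
\item[(a)] The numbers $s_k=I(gS_k)$ satisfy $|s_k|\le1$ for all $k$, and $s_kb_k(f)=|b_k(f)|$ for $k\le m$.
\item[(b)] $|E(gq)|\le\|q\|_\infty/(4\Gamma(M,n))$ for all $q\in\Pol_M$.
\item[(c)] $|E(gT_k)|\le1/4$ for all $k\le d$.
\end{enumerate}
Then $\|f-P\|_\infty\le C\,\Gamma(M,n)\big(\sigma_m(f)+\sqrt n\,\sigma_d(f)\big)$ for all $P\in\M_{n,d}(f)$.
\end{lemma}

\begin{proof}
Take $F$ from Lemma \ref{lemma correction} and put $\tau=\|f-F\|_A$. The polynomial $h=P-F$ vanishes on $\X_n$. Split $h=h_1+h_2$ into the terms with $k\le M$ and those with $k>M$. Since $h_1=-h_2$ on $\X_n$, we have $\|h_1\|_\infty\le\Gamma(M,n)\|h_2\|_A$. By (b) and (c),
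\[
|I(gh)|=|E(gh)|\le|E(gh_1)|+|E(gh_2)|\le\tfrac12\|h_2\|_A.
\]
Minimality gives $\|f+h\|_A\le\|P\|_A+\tau\le\|F\|_A+\tau\le\|f\|_A+2\tau$. On the other hand, by (a),
\[
\|f+h\|_A\ge\sum_{k\le M}s_kb_k(f+h)+\|h_2\|_A-\sigma_M(f)\ge\|f\|_A-2\sigma_m(f)+I(gh)+\|h_2\|_A .
\]
Thus $\|h_2\|_A\le4(\sigma_m(f)+\tau)$. Finally, $\|f-P\|_\infty\le\tau+(\Gamma(M,n)+1)\|h_2\|_A$.
\end{proof}

\subsection{Chebyshev polynomials on the grid}

Condition (c) involves degrees far beyond the resolution of the grid. We use two estimates of van der Corput. Let $\phi$ be a smooth real function on an interval $J$ of length at most $N$, where $N\ge1$.

If $\phi'$ is monotonic and $|\phi'|\le\vartheta<1$, then by \cite[Lemma 4.8]{Tit86}
\begin{equation}\label{eq vdc1}
\Big|\sum_{j\in J\cap\Z}e^{2\pi i\phi(j)}-\int_Je^{2\pi i\phi(y)}\dd y\Big|\le C_\vartheta.
\end{equation}
If $r\ge3$, $K=2^{r-1}$ and $0<\eta\le\phi^{(r)}\le D\eta$, then by \cite[Theorems 5.11 and 5.13]{Tit86}
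\begin{equation}\label{eq vdc2}
\frac1N\Big|\sum_{j\in J\cap\Z}e^{2\pi i\phi(j)}\Big|\le C\Big(D^{2/K}\eta^{1/(2K-2)}+N^{-2/K}\eta^{-1/(2K-2)}\Big),
\end{equation}
where $C$ is absolute and in particular independent of $r$. Define
\[
\Delta_k(L)=\sup\bigg\{\Big|\frac2n\sum_{x_j\in J}T_k(x_j)-\int_JT_k\dd x\Big|\ :\ J\subseteq[-L,L]\text{ an interval}\bigg\}.
\]

\begin{lemma}\label{lemma discrepancy}
Let $n$ be large.
\begin{enumerate}
\item If $0<\delta\le1/2$, $n^{-1/3}\le L\le1-\delta$ and $0\le k\le n^{\log\log n}$, then
\[
\Delta_k(L)\le C_\delta\,L\,\big((nL^3)^{-1/7}+(\log n)^{-2}\big).
\]
\item There is $a\in(0,1/2]$, depending only on $\eps$, such that $\Delta_k(a)\le C/n$ for $0\le k\le(\pi-\eps)n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to a sign depending on $k$, the value $T_k(2y/n-1)$ is the real or the imaginary part of $e^{2\pi i\phi(y)}$, where
\[
\phi(y)=\frac k{2\pi}\arcsin\Big(\frac{2y}n-1\Big).
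\]
With $x=2y/n-1$ we have $\phi'(y)=k\,w(x)/(\pi n)$, which is monotonic on either side of $x=0$. The second claim follows from \eqref{eq vdc1} if we choose $a$ with $(\pi-\eps)\,w(a)<\pi$. For the first claim, put $Y=nL^3\ge1$.

{\bf Step 1. Small degrees.} The variation of $T_k$ on $[-L,L]$ is at most $C_\delta kL$, so $\Delta_k(L)\le C_\delta(1+kL)/n$. Since $nL\ge Y$, this is sufficient if $k\le nY^{-1/7}$.

From now on, let $k>nY^{-1/7}$, i.e.\ $kL^3>Y^{6/7}$. Substituting $x=\cos\theta$ and integrating by parts gives $|\int_JT_k|\le C/k\le CLY^{-6/7}$. It remains to bound the sum.

For odd $r$, the function $\arcsin^{(r)}$ is even and has non-negative Taylor coefficients, with constant term at least $1$. On $[-L,L]$ it is at most $\frac\pi2\,r!\,\delta^{-r}$ by Cauchy's estimate. For odd $r\ge3$, we may therefore apply \eqref{eq vdc2} with
\[
N=nL\ge n^{2/3},\qquad\eta=k\,n^{-r},\qquad D=r!\,(2/\delta)^r.
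\]
Here $D^{2/K}\le(2r/\delta)^{4r/2^r}\le C_\delta$ for all $r$.

{\bf Step 2. Degrees $k\le n^{11/4}$.} For $r=3$, the right hand side of \eqref{eq vdc2} is at most
\[
C_\delta\big((k/n^3)^{1/6}+(kL^3)^{-1/6}\big)\le C_\delta\big(n^{-1/24}+Y^{-1/7}\big).
\]

{\bf Step 3. Degrees $k>n^{11/4}$.} Choose the odd number $r\ge5$ for which $n^{-9/4}<\eta\le n^{-1/4}$. Since $K\ge16$,
\[
\eta^{1/(2K-2)}\le n^{-1/(8K)},\qquad N^{-2/K}\eta^{-1/(2K-2)}\le n^{-\frac4{3K}+\frac9{8(K-1)}}\le n^{-2/(15K)}\le n^{-1/(8K)}.
\]
Furthermore $r\le\log\log n+9/4$, so $K\le3(\log n)^{0.7}$. Consequently
\[
n^{-1/(8K)}\le\exp\big(-(\log n)^{0.3}/24\big)\le C(\log n)^{-2}.\qedhere
\]
\end{proof}

The scale $n^{-1/3}$ of Section \ref{section lower} reappears here as the shortest length on which we obtain cancellation. Our certificates will concentrate at the midpoint on the scale $1/m$. We call a polynomial $g$ \emph{$(\kappa,m)$-localized} if
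\[
|g(\sin t)|\le\kappa\,\mu(t),\qquad|\partial_t\,g(\sin t)|\le\kappa\,\mu(t)^2\qquad\text{for }|t|\le\pi/2,\quad\text{where }\mu(t)=\min\{m,1/|t|\}.
\]

\begin{lemma}\label{lemma quadrature}
For every $\kappa>0$ there are $c_0,n_0>0$, depending on $\kappa$ and $\eps$, such that the following holds for $n\ge n_0$, $m\ge1$ and every $(\kappa,m)$-localized $g$.
\begin{enumerate}
\item If $m\le M\le n$ and $q\in\Pol_M$, then $|E(gq)|\le C\kappa\big(Mn^{-1}\log n+n^{-1/2}\big)\|q\|_\infty$.
\item If $m\le c_0n^{1/3}$ and $k\le n^{\log\log n}$, then $|E(gT_k)|\le1/4$.
\item If $m\le c_0n$ and $k\le(\pi-\eps)n$, then $|E(gT_k)|\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $|g(x)|\le2\kappa$ for $|x|\ge1/2$.

{\bf First claim.} Let $\|q\|_\infty=1$. The integrals over $[-1,x_1]$ and $[x_{n-1},1]$ and the term $j=n-1$ of the sum contribute at most $C\kappa n^{-1/2}$. What remains is the error of a Riemann sum, which is at most $2/n$ times the variation of $gqw$ on $[x_1,x_{n-1}]$. On this interval $\cos t\ge n^{-1/2}$. By Bernstein's inequality $|\partial_t\,q(\sin t)|\le M$, the variation is at most
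\[
\kappa\int_{\{|t|\le\pi/2,\ \cos t\ge n^{-1/2}\}}\Big(\frac{\mu^2+M\mu}{\cos t}+\frac\mu{\cos^2t}\Big)\dd t\le C\kappa\big(m+M\log n+\sqrt n\big).
\]

{\bf Second claim.} Since $w$ is even and increases on $[0,1)$, the region $|x|>1-\delta$ contributes at most $C\kappa\sqrt\delta$ to both the integral and the sum in $E(gT_k)$. Fix $\delta\le1/2$ so that its total contribution is at most $1/8$. By partial summation, an interval $J\subseteq[-L,L]$ with $L\le1-\delta$ contributes at most
\begin{equation}\label{eq partial summation}
V(J)\,\Delta_k(L),\qquad\text{where }V(J)=\sup_J|gw|+\int_J|(gw)'|\dd x.
\end{equation}
Let $L_i=2^{-i}(1-\delta)$, and let $i_*$ be the first index with $L_{i_*}<1/m$. Then $L_{i_*}\ge1/(2m)\ge n^{-1/3}$ if $c_0\le1/2$. Decompose $[-L_0,L_0]$ into the pairs of intervals $\{L_{i+1}<|x|\le L_i\}$ for $i<i_*$ and the interval $[-L_{i_*},L_{i_*}]$. As $g$ is localized, $V\le C_\delta\kappa/L_i$ on the pieces with index $i$. By Lemma \ref{lemma discrepancy}, all pieces together contribute at most
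\[
C_\delta\kappa\sum_{i=0}^{i_*}\big((nL_i^3)^{-1/7}+(\log n)^{-2}\big)\le C_\delta\kappa\big((m^3/n)^{1/7}+(\log n)^{-1}\big).
\]
This is at most $1/8$ if $c_0$ is small and $n_0$ is large.

{\bf Third claim.} We keep $\delta$ and apply \eqref{eq partial summation} on $[-a,a]$, where $V\le C\kappa m$, and on the two intervals $\{a<|x|\le1-\delta\}$, where $V\le C_\delta\kappa$. Their contribution is at most $C\kappa m/n+C_\delta\kappa\,\Delta_k(1-\delta)$. By Lemma \ref{lemma discrepancy}, this is again at most $1/8$ for small $c_0$ and large $n_0$.
\end{proof}

\subsection{Rates of convergence}

\begin{proof}[Proof of Theorem \ref{theorem upper} for non-negative coefficients]
Let $m\ge1$ be an integer. The normalized Fej\'er kernel $\Phi(t)=(\sin(mt)/(m\sin t))^2$ satisfies
\[
e^{4imt}\Phi(t)=\sum_lp_le^{ilt},\qquad p_l\ge0,\qquad\sum_lp_l=1,
\]
where $l$ runs over the even integers in $(2m,6m)$. Put $M=6m$ and
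\[
g=\sum_lp_l\Big(S_0+2\sum_{k=1}^lS_k\Big)\in\Pol_M .
\]
Then $I(gS_k)=\sum_{l\ge k}p_l$ lies in $[0,1]$ and equals $1$ for $k\le m$. This is condition (a) of Lemma \ref{lemma certificate}.

We claim that $g$ is $(\kappa,m)$-localized with an absolute constant $\kappa$. The definition gives $|g|\le12m$ and $|\partial_t\,g(\sin t)|\le36m^2$. For even $l$, the bracket above equals $(1-\cos lt+\sin((l+1)t))/\sin t$ at $x=\sin t$. Therefore
\[
g(\sin t)=\frac{1+\big(\sin((4m+1)t)-\cos(4mt)\big)\Phi(t)}{\sin t}.
\]
For $1/m\le|t|\le\pi/2$ we have $m\Phi+|\Phi'|\le C/(mt^2)\le C/|t|$. So the numerator is bounded by $3$ and its derivative by $C/|t|$, which proves the claim.

For the first statement of the theorem, take $m=\lfloor c_0n^{1/3}\rfloor$. Then $\Gamma(M,n)\le C$ by \eqref{eq CR}, and conditions (b) and (c) follow from the first two claims of Lemma \ref{lemma quadrature}.

For the second statement, take $m=\lfloor c\sqrt{n\log n}\rfloor$ with $c$ so small that $\Gamma(M,n)\le Cn^{1/4}$. Condition (b) holds because $|E(gq)|\le Cn^{-1/2}(\log n)^{3/2}\|q\|_\infty$. Condition (c) follows from the third claim of Lemma \ref{lemma quadrature}. In both cases, Lemma \ref{lemma certificate} concludes the proof.
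\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem upper} for Lipschitz functions]
Since $f(\cos\theta)$ is Lipschitz, $\sum_kk^2b_k(f)^2<\infty$. By the Cauchy--Schwarz inequality, $f\in A$ and
\[
\sqrt n\,\sigma_d(f)\le\sqrt n\,\sigma_n(f)\le\Big(\sum_{k>n}k^2b_k(f)^2\Big)^{1/2}\to0.
\]
Fix $m=M$ and let $g\in\Pol_m$ be given by $I(gS_k)=\sign b_k(f)$ for $k\le m$. This polynomial is $(\kappa,m)$-localized for some $\kappa$ independent of $n$. For $n\ge m^2$, the number $\Gamma(m,n)$ is bounded by an absolute constant. By Lemmas \ref{lemma certificate} and \ref{lemma quadrature},
\[
\limsup_{n\to\infty}\ \sup_{d,P}\|f-P\|_\infty\le C\sigma_m(f)
\]
with $C$ independent of $m$. Now let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary rates}]
The uniform bounds follow by inserting the assumptions into Theorems \ref{theorem lower} and \ref{theorem upper}, and they imply the upper bounds in $L^2$. For the lower bounds in $L^2$, note that $\|P\|_A\le\|f\|_A+C\sqrt n\,\sigma_d(f)$ is bounded by Lemma \ref{lemma correction}. Since $w\in L^{3/2}(-1,1)$, the index $k$ from Theorem \ref{theorem lower} satisfies
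\[
b_k(f)\le b_k(f-P)\le C\|f-P\|_{L^3(-1,1)}\le C\|f-P\|_{L^2(-1,1)}^{2/3}.\qedhere
\]
\end{proof}

\section{Unbounded Degree}\label{section infinite}

In this section, we fix the data and let $d\to\infty$, as in \cite{WW26}. The following result shows that the upper bound on $d$ cannot be removed from Theorem \ref{theorem upper}, however the minimizer is chosen.

\begin{theorem}\label{theorem collapse}
Let $n$ be an odd prime and $f$ an odd continuous function such that $\max_{\X_n}|f|$ is attained at a point $x^*\in\X_n\setminus\{\pm1\}$. If $P_d\in\M_{n,d}(f)$, then $P_d\to0$ weakly in $L^2(-1,1)$ as $d\to\infty$. In particular,
\[
\liminf_{d\to\infty}\|f-P_d\|_{L^2(-1,1)}\ge\|f\|_{L^2(-1,1)}.
\]
\end{theorem}

The theorem applies to $x/(1+25x^2)$ for every odd prime $n$, since this function is positive and decreasing on $[1/5,1]$ and $x_{n-1}\ge1/3$.

\subsection{Prime grids}

For odd $n$, the grid points in $(0,1)$ are the fractions $a/n$ with $a$ odd.

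\begin{lemma}\label{lemma independence}
Let $n$ be an odd prime. Then $\pi$ and the angles $\theta_a=\arccos(a/n)$, for odd $a$ with $0<a<n$, are linearly independent over $\Q$.
\end{lemma}

\begin{proof}
The number $\alpha_a=e^{i\theta_a}$ generates the imaginary quadratic field $\Q(\sqrt{a^2-n^2})$, and its conjugate is $\alpha_a^{-1}$. It is not a root of unity, because its trace $2a/n$ is not an integer.

We first show that these fields are distinct. Suppose that $n^2-a^2=Du^2$ and $n^2-b^2=Dv^2$ with positive integers $D,u,v$. Then
\[
(av-bu)(av+bu)=n^2(v^2-u^2),\qquad(ab-Duv)^2+D(av+bu)^2=n^4 .
\]
The prime $n$ does not divide $2av$, so $n^2$ divides one of the numbers $av\pm bu$. By the second identity, $|av-bu|<av+bu\le n^2$. If $av+bu=n^2$, then $D=1$ and $ab=uv$. This is impossible, as $ab$ is odd and $u^2=n^2-a^2$ is even. Hence $av=bu$, which gives $u=v$ and $a=b$.

Let $G$ be the Galois group over $\Q$ of the field generated by all $\alpha_a$. Then $\gamma(\alpha_a)=\alpha_a^{\chi_a(\gamma)}$ for $\gamma\in G$, with distinct characters $\chi_a:G\to\{\pm1\}$. A rational dependence would give $\prod_a\alpha_a^{m_a}=1$ with integers $m_a$, not all zero. By the orthogonality of characters,
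\[
1=\prod_{\gamma\in G}\gamma\Big(\prod_a\alpha_a^{m_a}\Big)^{\chi_b(\gamma)}=\alpha_b^{|G|\,m_b}.
\]
Thus $m_b=0$ for every $b$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem collapse}]
If $f$ vanishes on $\X_n$, then $P_d=0$. Otherwise, we normalize $\max_{\X_n}|f|=1$. By Lemma \ref{lemma independence} and Kronecker's theorem, the vectors $(k\theta_a)_a$ with odd $k>0$ are dense modulo $2\pi$. Given $\eta>0$, there are thus odd $k_+,k_-$ with $|T_{k_\pm}(a/n)\mp f(a/n)|\le\eta$ for all $a$. The odd polynomial
\[
F=\frac{1+f(1)}2\,T_{k_+}-\frac{1-f(1)}2\,T_{k_-}
\]
satisfies $\|F\|_A\le1$, $F(1)=f(1)$ and $|F-f|\le\eta$ on $\X_n$. Adding the Lagrange polynomial of $f-F$, we obtain an interpolant of norm at most $1+C_n\eta$. Hence $\limsup_{d\to\infty}\|P_d\|_A\le1$.

Since $|P_d(x^*)|=1$, it follows that
\[
\sum_k|b_k(P_d)|\big(1-|T_k(x^*)|\big)\le\|P_d\|_A-1\to0 .
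\]
By Lemma \ref{lemma independence}, $|T_k(x^*)|<1$ for every $k\ge1$, so $b_k(P_d)\to0$. Also $b_0(P_d)=0$, since otherwise the odd part of $P_d$ would be an interpolant of smaller norm. The polynomials $P_d$ are uniformly bounded and polynomials are dense in $L^1(w\dd x)$. Therefore $\int P_d\psi\dd x\to0$ for all $\psi\in L^1(-1,1)$. The error bound follows from the weak lower semi-continuity of the norm.
\end{proof}

\subsection{Other grids}

Theorem \ref{theorem collapse} is false without an arithmetic assumption on $n$, as the next example shows for $f(x)=x-x^3$.

\begin{example}[Dyadic grids]
Let $f=\sum_{k\le m}a_kT_k$ be any polynomial. If $n=2^r$ with $r$ large enough depending on $f$, then $\M_{n,d}(f)=\{f\}$ for \emph{all} $d\ge n$.

To see this, let $\xi_k=T_k(1/4)$. The recursion $\xi_{k+1}=\xi_k/2-\xi_{k-1}$ shows that $\xi_k$ is an odd multiple of $2^{-k-1}$ for $k\ge1$. So the points $\xi_k$ are distinct, and $\xi_l\in\X_n$ for $l\le r-2$. Choose a polynomial $V$ with $V(\xi_k)=\sign a_k$ and $V'(\xi_k)=0$ for $k\le m$. Let $\Omega(x)=\prod_{k\le m}((x-\xi_k)/2)^2$. On $[-1,1]$ we have $0\le\Omega\le1$ and $|V|\le1+N\Omega$ for some integer $N\ge1$. The polynomial $U=V(1-\Omega)^N=\sum_lu_lT_l$ therefore satisfies $|U|\le(1-\Omega^2)^N$. Hence
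\[
U(\xi_k)=\sign a_k\quad\text{for }k\le m,\qquad|U(\xi_k)|<1\quad\text{for }k>m.
\]
Let $r\ge\deg U+2$ and $n\ge m$. The functional $\Lambda(G)=\sum_lu_lG(\xi_l)$ depends only on values on $\X_n$. Since $T_k(\xi_l)=T_l(\xi_k)$, it satisfies $\Lambda(T_k)=U(\xi_k)$. For a minimizer $P=\sum_kp_kT_k$ we find that
\[
\sum_k|p_k|\le\|f\|_A=\Lambda(f)=\Lambda(P)=\sum_kp_kU(\xi_k).
\]
This forces $p_k=0$ for $k>m$, and so $P=f$.
\end{example}

No choice of data points containing $1$, however, yields a Chebyshev analogue of \cite[Theorem 2.1]{WW26}, which controls all minimizers as $d\to\infty$. The argument is an approximate version of the frequency shift in \cite[Proposition 4.1]{Adc17}.

\begin{example}[Arbitrary data points]
Let $\X\subset[-1,1]$ consist of any $n+1$ points including $1$. Let $f=\sum_ka_kT_k\in A$ with $a_k>0$ for all $k$, for instance $f(x)=e^x$. Denote by $\M_d$ the set of interpolants of $f$ on $\X$ in $\Pol_d$ with minimal norm $\|\cdot\|_A$. Then
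\[
\liminf_{d\to\infty}\ \sup_{P\in\M_d}\|f-P\|_{L^2(-1,1)}\ge\|f\|_{L^2(-1,1)}.
\]
Indeed, fix $\tau\in(0,1)$. Let $f_N=\sum_{k\le N}a_kT_k$, and let $\mathcal L$ denote Lagrange interpolation on $\X$. Choose $N\ge n$ with $\|\mathcal L(f-f_N)\|_A<\tau\min_{k\le n}a_k$. By Dirichlet's approximation theorem, $T_q\to1$ on $\X$ along a sequence $q\to\infty$. Set
\[
G_q=\tau f_N+(1-\tau)f_NT_q,\qquad P_q=G_q+\mathcal L(f-G_q).
\]
Since $2T_kT_q=T_{k+q}+T_{|k-q|}$ and $\mathcal L(f-G_q)\to\mathcal L(f-f_N)$, the interpolant $P_q$ has non-negative coefficients in the basis $(T_k)$ for large $q$ in the sequence. Its norm is then $f(1)$, which is the least possible value as in \cite[Lemma 2.3]{WW26}. So $P_q\in\M_d$ for all $d\ge N+q$. Finally, $P_q$ converges weakly in $L^2(-1,1)$ to $\tau f_N+\mathcal L(f-f_N)$, which is bounded by $2\tau f(1)$. The claim follows as $\tau$ was arbitrary.
\end{example}

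\end{document}
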